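# Predefined-time controllers with bounded gains and nearly minimal worst-case effort

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prescribed-time controllers meet a deadline by means of gains that become singular. Aldana-López, Seeber, Haimovich and Gómez-Gutiérrez proposed a redesign that keeps the gains bounded. We show that their bounded-gain controllers exceed the least possible control effort by a factor that is unbounded over the initial conditions, and that this loss is avoidable. For a given $1<p\le\infty$ and every large $K$, we construct a memoryless, uniformly Lyapunov stable predefined-time controller with gain $K$. At every initial condition, its worst-case $L^p$ effort is at most $1+C/K$ times the infimum over all causal controllers. Gain $K$ means that the feedback is bounded, uniformly in time, by a fixed function of the $K$-scaled state. The result covers perturbed integrator chains of any order. It extends to controllable linear systems with bounded matched disturbances, provided that the state matrix is singular, or the disturbance is absent, or $p=\infty$. The rate $1/K$ cannot be improved.

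## 1 Introduction

Many control tasks must be completed by a deadline in spite of disturbances. Fixed-time stabilization [15] addresses this requirement through an upper bound for the settling time (*UBST*) that is independent of the initial condition. Once the deadline is guaranteed, the next design question is how much energy, or how large an actuator, the guarantee takes.

Two families of controllers are in common use. Autonomous fixed-time controllers [15, 16] rely on superlinear feedback, which produces large control signals far from the origin. Prescribed-time controllers [19] can be linear in the state, and they include the minimum-energy law of the unperturbed system. However, their gains diverge at the deadline, which limits their robustness [3]. Designs that address this singularity appear in [4, 6, 8, 14].

The closest work is [2]. Its main theorem turns an auxiliary controller for a perturbed chain of integrators into a predefined-time controller. The time-varying gain is bounded if the auxiliary controller is fixed-time with a known *UBST*. For the unperturbed first-order system, [2] also shows that tuning this gain reduces the energy relative to the autonomous design. It gives no bound on the distance to the optimum.

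Control effort has also been studied under other requirements. Optimal finite-time stabilizers are derived in [17, 21]. In [18], a constant settling time and a control bound proportional to the initial state are obtained by a feedback that stores that state. In [22], an input constraint is met on bounded sets of initial conditions by a singular gain. A guaranteed quadratic cost for reaching a neighborhood of the origin is considered in [12]. Finally, [1] quantifies the gain needed to reach the origin and lists limits on the input energy among its open questions. To our knowledge, no earlier memoryless controller combines bounded gains, a global deadline and nearly optimal worst-case effort.

In this paper, we strengthen the bounded-gain case of [2, Theorem 1] to obtain such a controller. Our design needs no auxiliary fixed-time controller. For a chosen $L^p$ norm, $1<p\le\infty$, its effort is within a factor $1+C/K$ of the minimax value at all initial conditions simultaneously (Theorem 1). The plant may be any controllable linear system with a bounded matched disturbance. Its state matrix must be singular only when $p<\infty$ and a disturbance is present. We also show that an excess of order $1/K$ is unavoidable (Theorem 2). In contrast, the factor is infinite for every bounded-gain controller of [2] and for every autonomous controller (Proposition 5).

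The construction draws on several known ideas. Weighted Gramians with an implicitly defined horizon come from the controllability function method [10, 11]; see also [16]. The unit-vector term that rejects the disturbance is classical [9]. Feedback obtained from an infimal convolution of a value function is a form of extremal shift [13, 5]. The additional ingredient is a terminal stage of duration $O(1/K)$ with gain $K$, along which the control is bounded by an affine function of the size of the state at entry.

The paper is organized as follows. Section 2 gives a scalar example, and Section 3 states the problem. Section 4 solves it exactly for the unperturbed integrator. Section 5 contains the main result and the lower bounds, and Section 6 concludes. Two auxiliary lemmas are proved in the Appendix.

**Notation:** $|\cdot|$ is the Euclidean norm, and $s_+=\max\{s,0\}$. We set $\operatorname{sign}(y)=y/|y|$ for $y\neq0$ and $\operatorname{sign}(0)=0$. Throughout, $p\in(1,\infty]$ and $1/p+1/q=1$. The upper right Dini derivative is $D^+$. Inequalities between symmetric matrices are meant as quadratic forms. The letter $c$ denotes positive constants that may change from line to line.

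## 2 Motivating Example

Consider $\dot x=u$ with deadline $T_c$. The least energy $\int_0^{T_c}u^2\,dt$ that steers $x_0$ to zero is $x_0^2/T_c$. It is attained by the singular law $u=-x/(T_c-t)$.

Let $g(s)=s^{1/2}+s^{3/2}$. A bounded-gain redesign in the sense of [2] is $u=-\kappa(t)g(|x|)\operatorname{sign}(x)$, where $\kappa$ is positive, increasing and bounded on $[0,T_c)$. Its energy is at least
$$\kappa(0)\int_0^{|x_0|}g(s)\,ds\ \ge\ \tfrac25\,\kappa(0)\,|x_0|^{5/2}.$$
Hence no choice of $\kappa$ keeps the energy within a constant factor of the minimum.

Now use $g$ as a cap on the singular law, and aim at a slightly earlier time. For $K>\pi/T_c$, let
$$u=-\min\Big\{\frac{|x|}{(T_c-\pi/K-t)_+},\ g(K|x|)\Big\}\operatorname{sign}(x),$$
where a fraction with zero denominator is read as $+\infty$. Proposition 1 below shows that this law meets the deadline with energy at most $x_0^2/(T_c-\pi/K)$. Thus, bounding the gain costs no more than giving up $\pi/K$ units of time. The rest of the paper extends this observation to perturbed systems of arbitrary order.

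## 3 Preliminaries and Problem Statement

### 3.1 Fixed-time stability and worst-case effort

Consider the system
$$\dot x=Ax+B(u+d),\qquad x\in\mathbb R^n,\quad u,d\in\mathbb R^m, \tag{1}$$
with $(A,B)$ controllable. A disturbance is *admissible* if it is measurable and $|d(t)|\le\Delta$, for a known $\Delta\ge0$. The chain of integrators is the case in which $A$ is the upper shift matrix and $B=[0,\dots,0,1]^\top$. For $\lambda\in\mathbb R^n$, let $f_\lambda(s)=B^\top e^{-A^\top s}\lambda$. Every trajectory satisfies
$$\lambda^\top e^{-AT}x(T)=\lambda^\top x(0)+\int_0^T f_\lambda^\top(u+d)\,ds. \tag{2}$$

A *controller* is a Borel function $\phi(x,t)$ that is locally bounded on $\mathbb R^n\times[0,T_c)$. Solutions are understood in the sense of Filippov [7]: for almost every $t$, the input $u(t)$ lies in the regularization of $\phi(\cdot,t)$ at $x(t)$. Uniqueness is not assumed, and our statements concern all solutions and all admissible disturbances.

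**Definition 1.** A controller *meets the deadline* if every maximal solution starting at $t=0$ exists on $[0,T_c)$ and tends to zero as $t\to T_c$. It is a *predefined-time controller* if, in addition, these solutions stay at zero afterwards and the origin is Lyapunov stable. The origin is *uniformly Lyapunov stable* if for every $\epsilon>0$ there is $\delta>0$ such that, for all $t\ge t_0\ge0$, $|x(t_0)|\le\delta$ implies $|x(t)|\le\epsilon$.

The *worst-case effort* $J_p(\phi,x_0)$ is the supremum of $\|u\|_{L^p(0,T_c)}$ over all admissible disturbances and all solutions with $x(0)=x_0$. Thus $J_2^2$ is the energy and $J_\infty$ is the peak control. We compare it with the following benchmark.

**Definition 2 (minimax effort).** A *policy* for $(T,x)$ is a nonempty set $\mathcal S$ of pairs $(u,d)$ of signals on $[0,T]$, with $u\in L^p$ and $d$ admissible, such that:

1. every pair in $\mathcal S$ steers (1) from $x$ to $x(T)=0$;
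2. if $(u,d)\in\mathcal S$, $s\in[0,T)$, and an admissible $d'$ agrees with $d$ on $[0,s]$, then $(u',d')\in\mathcal S$ for some $u'$ that agrees with $u$ on $[0,s]$.

Signals that are equal almost everywhere are identified. The *cost* of $\mathcal S$ is the supremum of $\|u\|_{L^p(0,T)}$ over its pairs. The *minimax effort* $E_p(T,x)$ is the infimum of the costs of all policies. Its value for $\Delta=0$ is denoted by $E_p^0(T,x)$.

Condition 2 expresses causality. With $s=0$, it also shows that every disturbance has a response. A policy may use memory, singular gains, and the past and present values of the disturbance.

If $\phi$ meets the deadline with finite effort, its closed-loop pairs $(u,d)$ form a policy. Therefore $J_p(\phi,x_0)\ge E_p(T_c,x_0)$, and the *effort ratio*
$$\mathcal R_p(\phi)=\sup_{x_0\ne0}\frac{J_p(\phi,x_0)}{E_p(T_c,x_0)}$$
is at least one.

### 3.2 Problem Statement

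For $\theta>0$, define the positive definite matrices
$$W(\theta)=\int_0^\theta e^{-As}BB^\top e^{-A^\top s}ds,\qquad G(\theta)=\int_0^\theta(\theta-s)\,e^{-As}BB^\top e^{-A^\top s}ds,$$
and let
$$M(\theta,x)=x^\top G(\theta)^{-1}x,\qquad |x|_K=M(1/K,x)^{1/2}.$$
For the chain of integrators, $G(\theta)=DG(1)D$ with $D=\operatorname{diag}(\theta^n,\dots,\theta)$. In that case $|x|_K$ is a fixed norm of the scaled state $(K^nx_1,\dots,Kx_n)$.

**Definition 3.** Let $\gamma:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing. A controller has *gain $K$ with shape $\gamma$* if $|\phi(x,t)|\le\gamma(|x|_K)$ for all $x$ and all $t\in[0,T_c)$.

The shape cannot be linear, since by Gronwall's inequality a nonzero unperturbed solution would then not reach the origin; see also [1].

For comparison, we recall [2, Theorem 1]. It starts from an auxiliary controller $v$ for the chain, with *UBST* $T_f\le\infty$, which we take to be Borel and locally bounded. For parameters $\alpha,\beta,\rho$, it sets
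$$\phi(x,t)=\beta\kappa(t)^{n-\rho}\big[v(z)-b^\top z\big],\qquad z=\beta^{-1}Q_\rho\operatorname{diag}\big(\kappa(t)^{\rho},\dots,\kappa(t)^{\rho-n+1}\big)x. \tag{3}$$
Here $b$ is a constant vector, $Q_\rho$ is a constant invertible matrix, and $\kappa(t)=\eta/(\alpha(T_c-\eta t))$ with $\eta=1-e^{-\alpha T_f}$. The time change $\tau=\int_0^t\kappa$ maps $[0,T_c)$ onto $[0,T_f)$. For $d=0$, it turns the closed loop into $dz/d\tau=Az+Bv(z)$.

The gain $\kappa$ is bounded when $T_f<\infty$. If moreover $\rho=n$, then (3) satisfies Definition 3 with $K=\sup\kappa$ and a shape determined by $v$, $\alpha$ and $\beta$. Thus $K$ plays the role of the gain bound in [2].

Our problem is to design predefined-time controllers with gain $K$ and a fixed shape whose effort ratio is as small as possible.

## 4 First-order controllers

For the unperturbed integrator the problem has an exact solution. Here $E_p(T_c,x_0)=|x_0|T_c^{-1/q}$, by Hölder's inequality.

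**Proposition 1.** *Consider $\dot x=u$. Let $g$ be continuous and nondecreasing, with $g(0)=0$ and $S=\int_0^\infty ds/g(s)<T_c$. Among the controllers that meet the deadline and satisfy $|\phi(x,t)|\le g(|x|)$, the least effort ratio is $(T_c/(T_c-S))^{1/q}$. It is attained by*
$$\phi(x,t)=-\min\Big\{\frac{|x|}{(T_c-S-t)_+},\ g(|x|)\Big\}\operatorname{sign}(x).$$

*Proof.* Let $T_1=T_c-S$. Under any controller in the class, a solution satisfies $\int_0^{|x(t)|}ds/g(s)\le T_c-t$. For fixed $t\in(T_1,T_c)$ the right side is less than $S$. Hence $|x(t)|\le R_t$ for some $R_t$ independent of $x_0$, and Hölder's inequality gives $J_p\ge(|x_0|-R_t)t^{-1/q}$. Letting $|x_0|\to\infty$ and then $t\downarrow T_1$ proves the lower bound.

Now apply the stated controller, and assume by symmetry that $x_0>0$. The solution is nonnegative and nonincreasing. It follows the line $x=x_0(1-t/T_1)$ as long as $g(x)>x_0/T_1$, because the feedback equals $-x/(T_1-t)$ near such points of the line. Afterwards, $|u|\le g(x)\le x_0/T_1$. For $t\ge T_1$ we have $\dot x=-g(x)$, so $x(T_c)=0$. Thus $\|u\|_{L^\infty}\le x_0/T_1$ and $\|u\|_{L^1}=x_0$, which give $\|u\|_{L^p}\le x_0T_1^{-1/q}$. ∎

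Replacing $g(s)$ by $g(Ks)$ divides $S$ by $K$. The least ratio therefore exceeds one by a term of order $1/K$.

## 5 Main Result: Arbitrary-order predefined-time controller

Fix $\mu\in(0,1)$ and let $L$ be the constant of Lemma 1. For the chain of integrators one may take $L=n^2(n+1)^2/2$. Define
$$\sigma=1+\frac{4L}{\mu},\qquad \ell=\frac1K,\qquad T_s=T_c-\sigma\ell,\qquad \gamma_\mu(s)=\max\big\{s^{\frac1{1+\mu}},\,s^{\frac1{1-\mu}}\big\}.$$
We take $K\ge2\sigma/T_c$, so that $T_s\ge T_c/2$. The controller has an approach stage and a terminal stage:
$$\phi(x,t)=\begin{cases}k(x,t)&\text{for }0\le t<T_s,\\ w(x,t)&\text{for }t\ge T_s.\end{cases} \tag{4}$$
The law $w$ is given in (6). The law $k$ is given in (9) for $p=\infty$ and in (13) for $p<\infty$.

**Theorem 1.** *Let $(A,B)$ be controllable, $T_c>0$, $\Delta\ge0$, $p\in(1,\infty]$ and $\mu\in(0,1)$. Assume that $A$ is singular, or $\Delta=0$, or $p=\infty$. There is a constant $C$, depending only on these data, such that for every $K\ge2\sigma/T_c$ the controller (4) has the following properties.*

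1. *For all $x$ and all $t\ge0$, $|\phi(x,t)|\le C\big(\Delta+\gamma_\mu(|x|_K)\big)$.*
2. *The origin is uniformly Lyapunov stable. Every solution starting at $t_0\ge0$ vanishes for $t\ge\max\{T_c,\,t_0+\sigma/K\}$. In particular, $\phi$ is a predefined-time controller with UBST $T_c$.*
3. *For every $x_0\in\mathbb R^n$,*
$$J_p(\phi,x_0)\le\Big(1+\frac CK\Big)E_p(T_c,x_0).$$

The chain of integrators has a singular state matrix, so it is covered for all $n$, $\Delta$ and $p$. By item 3, the single controller (4) is within a factor $1+C/K$ of every controller that meets the deadline. This includes the controllers (3), with bounded or singular gain, even when they are tuned separately for each initial condition.

We analyze the two stages and then prove the theorem. In Sections 5.1–5.3, the constants $c$ depend only on the data of Theorem 1, and not on $K$.

### 5.1 The terminal stage

Let $\nu=\mu/L$ and $h(V)=\ell\min\{V^\nu,V^{-\nu}\}$. For $t\ge T_s$ and $x\ne0$, define a horizon $\theta>0$ and a level $V>0$ by
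$$\theta=\max\{T_s+\ell-t,\ h(V)\},\qquad V=M(\theta,x). \tag{5}$$
The terminal law is
$$w(x,t)=-\theta y-\Delta\operatorname{sign}(y),\qquad y=B^\top G(\theta)^{-1}x. \tag{6}$$
At $x=0$ we set $V$, $\theta y$ and $w$ equal to zero. For $t\ge T_s+\ell$ the law does not depend on time, and we denote it by $w_\infty(x)$.

The first entry of the maximum in (5) keeps large states from causing large inputs at the start of the stage. The second entry prevents a singularity in time.

**Proposition 2.** *Equations (5) have a unique solution, and*
$$|x|_K\le\sqrt V\le\gamma_\mu(|x|_K),\qquad |\theta y|\le\sqrt{LV}. \tag{7}$$
*Along every solution under $w$ starting at $t_0\ge T_s$, the level $V$ is nonincreasing, and $x(t)=0$ for $t\ge\max\{T_c,\,t_0+(\sigma-1)\ell\}$. If $t_0=T_s$, then almost everywhere*
$$|\theta y|\le\sqrt L\,|x(T_s)|_K,\qquad |u|\le\Delta+\sqrt L\,|x(T_s)|_K. \tag{8}$$

*Proof.* In the first equation of (5), $\ln\theta$ is a $\nu$-Lipschitz function of $\ln V$, and $\theta\le\ell$. By Lemma 1(a), $\ln M(\theta,x)$ is an $L$-Lipschitz function of $\ln\theta$. Hence $\ln V$ is the fixed point of a contraction of $\mathbb R$ with constant $\nu L=\mu$. It exists and is unique. The contraction is locally Lipschitz in $(x,t)$ for $x\neq0$, and so are $V$ and $\theta$.

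Since $h(V)\le\theta\le\ell$, Lemma 1(a) gives
$$|x|_K^2\le V\le\big(\ell/h(V)\big)^L|x|_K^2=\max\{V^\mu,V^{-\mu}\}\,|x|_K^2.$$
This proves the first part of (7). The second part is (17) with $\lambda=G(\theta)^{-1}x$, because $y=f_\lambda(0)$ and $\lambda^\top G\lambda=V$. In particular, $V$ and $\theta y$ are continuous at $x=0$.

Consider a solution on an interval where $x\ne0$, and let $Q=\lambda^\top W(\theta)\lambda$. We have $G'=W$, and integration by parts gives $AG+GA^\top=\theta BB^\top-W$. Moreover, $y^\top(u+d)\le-\theta|y|^2$. Therefore, almost everywhere,
$$\dot V=\theta|y|^2-Q+2y^\top(u+d)-\dot\theta Q\le-(1+\dot\theta)Q.$$
By Lemma 1(a), $V/\theta\le Q\le LV/\theta$.

Two locally Lipschitz functions have equal derivatives almost everywhere on the set where they coincide. So at almost every time one of the following cases holds.

- $\theta=T_s+\ell-t$ and $\dot\theta=-1$. Then $\dot V\le0$.
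- $\theta=h(V)$ and $|\dot\theta|\le\nu\theta|\dot V|/V$. Then $\dot V\le-Q+\mu|\dot V|$. This forces $\dot V<0$ and $\dot V\le-Q/(1+\mu)\le-V/(2h(V))$.

Since $V$ is continuous and nonincreasing wherever it is positive, it is nonincreasing. Thus solutions exist for all later times and cannot leave the origin. After $T_s+\ell$ only the second case occurs, so the remaining time to reach the origin is at most
$$2\int_0^\infty\frac{h(V)}V\,dV=\frac{4\ell}\nu=(\sigma-1)\ell.$$
Finally, at $t=T_s$ we have $\theta=\ell$ and $V=|x(T_s)|_K^2$. Together with (7), this gives (8). ∎

### 5.2 The approach stage

Write $r=T_s-t$. We first treat the peak control, $p=\infty$. For $r\in[0,T_s]$, define
$$\Phi_r(\lambda)=\int_0^r|f_\lambda(s)|\,ds+\Big(\frac1L\lambda^\top e^{-Ar}G(\ell)e^{-A^\top r}\lambda\Big)^{1/2},\qquad N(x,t)=\max_{\Phi_r(\lambda)=1}\lambda^\top x.$$
The second term of $\Phi_r$ is a Euclidean norm, so $\Phi_r$ has a strictly convex unit ball. Hence the maximizer $\lambda(x,t)$ is unique and continuous for $x\ne0$. Let $k(0,t)=0$ and
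$$k(x,t)=-\big(N(x,t)+\Delta\big)\operatorname{sign}\big(B^\top\lambda(x,t)\big). \tag{9}$$

**Proposition 3.** *Let $p=\infty$. Then $|k(x,t)|\le\Delta+c|x|_K$, and $N$ is nonincreasing along solutions on $[0,T_s]$. The controller (4) satisfies $J_\infty(\phi,x_0)\le E_\infty(T_s,x_0)$.*

*Proof.* We claim that $\lambda^\top G(\ell)\lambda\le LL_1\Phi_r(\lambda)^2$, with $L_1$ as in Lemma 1. For $r\le\ell$, this follows from Lemma 1(c). For $r\ge\ell$, it follows from (17), since
$$\lambda^\top G(\ell)\lambda\le\ell\max_{[0,\ell]}|f_\lambda|\int_0^\ell|f_\lambda|\,ds\le\big(L\lambda^\top G(\ell)\lambda\big)^{1/2}\Phi_r(\lambda).$$
Thus $N\le\sqrt{LL_1}\,|x|_K$, which bounds $k$.

The function $N$ is locally Lipschitz. Along a solution, take a time $t\in(0,T_s)$ at which $x(t)\ne0$, the closed-loop equation holds, and $N(x(\cdot),\cdot)$ is differentiable. Let $\lambda=\lambda(x(t),t)$, $y=B^\top\lambda$ and $\lambda_\tau=e^{-A^\top(\tau-t)}\lambda$. For $\tau$ near $t$,
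$$\Phi_{T_s-\tau}(\lambda_\tau)=1-\int_0^{\tau-t}|f_\lambda(s)|\,ds.$$
The quotient $\lambda_\tau^\top x(\tau)/\Phi_{T_s-\tau}(\lambda_\tau)$ is at most $N(x(\tau),\tau)$, with equality at $\tau=t$. The two functions therefore have the same derivative at $t$:
$$\dot N=y^\top(u+d)+N|y|.$$
This vanishes if $y=0$. Otherwise $k$ is continuous near $x(t)$, so $u=-(N+\Delta)y/|y|$ and $\dot N\le0$. Hence $N$ is nonincreasing.

In the approach stage, $|u|\le\Delta+N(x_0,0)$. Since $N(x,T_s)=\sqrt L\,|x|_K$, estimate (8) gives the same bound in the terminal stage. Finally, $N(x_0,0)\le E^0_\infty(T_s,x_0)$ by (18), and $E^0_\infty+\Delta=E_\infty$ by Lemma 2(b). ∎

Now let $p<\infty$, and assume that $A$ is singular or $\Delta=0$. Define
$$\psi(\zeta)=a\ell\,|\zeta|_K^p,\qquad a=2^{p-1}\sigma L^{p/2}.$$
This function is strictly convex and continuously differentiable. By (8), it bounds the cost of the terminal stage:
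$$\int_{T_s}^{T_c}|u|^p\,dt\le\psi(x(T_s))+2^{p-1}\sigma\Delta^p\ell. \tag{10}$$
For $0\le t<T_s$, let
$$Y(x,t)=\min_{z\in\mathbb R^n}\Big\{E_p(r,z)^p-\Delta^pr+\psi\big(e^{Ar}(x-z)\big)\Big\}. \tag{11}$$
By Lemma 2, the expression in braces is continuous. It is strictly convex in $z$, and coercive in $z$ locally uniformly in $(x,t)$. Its minimizer $z(x,t)$ is therefore unique and continuous. Put
$$\zeta=e^{Ar}\big(x-z(x,t)\big),\qquad y=B^\top e^{A^\top r}\nabla\psi(\zeta),\qquad k_0(x,t)=-\big(|y|/p\big)^{q-1}\operatorname{sign}(y).$$
The feedback $k_0$ is continuous, and it attains the minimum in $H(y)=\min_v\{|v|^p+y^\top v\}$.

Our assumption and Lemma 2(a,b) give $E_p(r,z)^p\ge\Delta^pr=E_p(r,0)^p$. Consequently,
$$0\le\psi(\zeta)\le Y(x,t)\le\psi(e^{Ar}x). \tag{12}$$

A continuous feedback cannot hold the state at the origin against every disturbance, so we modify $k_0$ on a small ball when $\Delta>0$. By (12) and $\nabla\psi(0)=0$, we can choose $\varepsilon\in(0,\Delta^p\ell]$ such that $Y(x,t)\le\varepsilon$ implies $|k_0(x,t)|\le\Delta$. Let $\bar\Delta=\Delta(1+\ell/T_c)^{1/p}$. By (7) and (12), there is a closed ball $\mathcal B$ about the origin on which $|w_\infty|\le\bar\Delta$ and $Y<\varepsilon$ for all $t<T_s$. When $\Delta=0$, take $\varepsilon=\bar\Delta=0$ and $\mathcal B=\emptyset$; the same properties then hold. Define
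$$k(x,t)=\begin{cases}w_\infty(x)&\text{for }x\in\mathcal B,\\ k_0(x,t)&\text{otherwise.}\end{cases} \tag{13}$$

**Proposition 4.** *Let $p<\infty$, and let $A$ be singular or $\Delta=0$. Then $|k(x,t)|\le c(\Delta+|x|_K)$. The controller (4) satisfies*
$$J_p(\phi,x_0)^p\le E_p(T_s,x_0)^p+(2+2^{p-1}\sigma)\Delta^p\ell.$$

*Proof. Step 1: the bound on $k$.* The function $Y(\cdot,t)$ is convex. Freezing $z$ in (11) gives a differentiable function that touches it from above at $x$. Hence its gradient at $x$ is $e^{A^\top r}\nabla\psi(\zeta)$. For $\delta>0$, let $x'=x+\delta B\operatorname{sign}(y)$. Convexity and $Y\ge0$ give $\delta|y|\le Y(x',t)$.

If $r\ge\ell$, take $z=x'$ in (11). Lemma 2(a) and Lemma 1(a,b) yield
$$Y(x',t)\le r\big(\Delta+\sqrt L\,|x|_K+L\delta/r\big)^p.$$
If $r\le\ell$, then (12) and Lemma 1(b,c) yield
$$Y(x',t)\le aL_1^{p/2}\,\ell\,\big(|x|_K+\sqrt L\,\delta/\ell\big)^p.$$
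In both cases, $\delta|y|\le c\bar r(\Delta+|x|_K+\delta/\bar r)^p$ with $\bar r=\max\{r,\ell\}$. Choose $\delta=\bar rs$ and let $s\downarrow\Delta+|x|_K$. This gives $|y|\le c(\Delta+|x|_K)^{p-1}$. Since $(p-1)(q-1)=1$, the claimed bound holds for $k_0$. On $\mathcal B$ we have $|k|\le\bar\Delta\le2\Delta$.

*Step 2: a dissipation inequality.* Fix a solution with disturbance $d$, and write $Y(t)=Y(x(t),t)$. We claim that
$$D^+Y(t)\le\Delta^p-|k_0(x(t),t)|^p\qquad\text{whenever }t<T_s\text{ and }x(t)\notin\mathcal B. \tag{14}$$
Near such a time, $u=k_0$ is continuous. Let $z$, $\zeta$ and $y$ take their values at $(x(t),t)$, and let $\delta>0$ be small. Choose a policy for $(r,z)$ whose cost, raised to the power $p$, is at most $E_p(r,z)^p+\delta^2$. Shift it to the interval $[t,T_s]$. Let $v$ be a response of this policy to the actual disturbance $d$, and let $\tilde z$ be the resulting trajectory from $z$. By Lemma 2(c),
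$$E_p\big(r-\delta,\tilde z(t+\delta)\big)^p\le E_p(r,z)^p+\delta^2-\int_t^{t+\delta}|v|^p\,d\tau.$$

Define
$$\tilde\zeta(\tau)=e^{A(T_s-\tau)}\big(x(\tau)-\tilde z(\tau)\big),\qquad \tilde y(\tau)=B^\top e^{A^\top(T_s-\tau)}\nabla\psi\big(\tilde\zeta(\tau)\big).$$
The disturbance cancels in $x-\tilde z$, so $\frac{d}{d\tau}\psi(\tilde\zeta)=\tilde y^\top(u-v)$. Using $\tilde z(t+\delta)$ as a competitor in (11), we obtain
$$\begin{aligned}Y(t+\delta)-Y(t)&\le\delta^2+\Delta^p\delta+\int_t^{t+\delta}\big(\tilde y^\top u-\tilde y^\top v-|v|^p\big)\,d\tau\\ &\le\delta^2+\Delta^p\delta+\int_t^{t+\delta}\big(\tilde y^\top u-H(\tilde y)\big)\,d\tau.\end{aligned}$$
The costs of the chosen policies are bounded, so $\int_t^{t+\delta}|v|\,d\tau=O(\delta^{1/q})$. Hence $\sup_{[t,t+\delta]}|\tilde y-y|\to0$ as $\delta\to0$. The function $H$ is continuous, and $y^\top k_0-H(y)=-|k_0|^p$. Dividing by $\delta$ proves (14).

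*Step 3: integration.* Consider the continuous function
$$Z(t)=\max\{Y(t),\varepsilon\}+\int_0^t\big(|u|^p-\bar\Delta^p\big)\,d\tau,\qquad 0\le t<T_s.$$
We check that $D^+Z(t)\le0$ at every $t$.

- If $Y(t)>\varepsilon$, then $x(t)\notin\mathcal B$ and (14) applies.
- If $Y(t)=\varepsilon$, then again $x(t)\notin\mathcal B$. The right side of (14) is now nonnegative, so it also bounds $D^+\max\{Y,\varepsilon\}$.
- If $Y(t)<\varepsilon$, the maximum is locally constant. On the open set $\{Y<\varepsilon\}$, the feedback and its regularization are bounded by $\bar\Delta$.

Thus $Z$ is nonincreasing. We have $0\le Y(0)\le E_p(T_s,x_0)^p-\Delta^pT_s$ and $\varepsilon\le\Delta^p\ell$. It follows that
$$\int_0^t|u|^p\,d\tau+Y(t)\le E_p(T_s,x_0)^p+2\Delta^p\ell. \tag{15}$$

By Step 1, the solution extends continuously to $T_s$. By (15), the quantity $E_p(r,z)$ with $z=z(x(t),t)$ stays bounded as $t\to T_s$. Lemma 2(b) then gives $|z|\le cr^{1/q}E_p(r,z)\to0$. By (12), $\liminf_{t\to T_s}Y(t)\ge\psi(x(T_s))$. Passing to the limit in (15) and using (10) completes the proof. ∎

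### 5.3 Uniform Lyapunov stability and proof of the main result

*Proof of Theorem 1.* Item 1 follows from (7), Propositions 3 and 4, and the inequality $s\le\gamma_\mu(s)$.

For item 2, the approach law has at most affine growth, so solutions starting before $T_s$ exist up to $T_s$. Proposition 2 then gives the convergence time. The terminal stage is uniformly stable by (7) and the monotonicity of $V$. The approach stage is uniformly stable in each of three cases.

- If $p=\infty$, then $N$ is nonincreasing. The norms $N(\cdot,t)$, $t\in[0,T_s]$, are uniformly equivalent to $|\cdot|$.
- If $p<\infty$ and $\Delta=0$, then $|k|\le c|x|_K$. Gronwall's inequality applies on the bounded interval $[0,T_s]$.
- If $p<\infty$ and $\Delta>0$, then $k=w_\infty$ near the origin. This autonomous loop is uniformly stable by Proposition 2.

Composing the estimates for the two stages gives uniform Lyapunov stability.

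For item 3, Lemma 2(d) with $T_0=T_c/2$ gives $E_p(T_s,x_0)\le(1+c\ell)E_p(T_c,x_0)$. For $p=\infty$, Proposition 3 finishes the proof. For $p<\infty$, Lemma 2(b) gives $\Delta\le cE_p(T_c,x_0)$, so Proposition 4 yields
$$J_p(\phi,x_0)^p\le\big[(1+c\ell)^p+c\ell\big]E_p(T_c,x_0)^p\le(1+C\ell)^pE_p(T_c,x_0)^p.\qquad∎$$

**Remark 1.** The assumption on $A$ cannot simply be removed when $\Delta>0$ and $p<\infty$. Consider $\dot x=-x+u+d$ with $x_0=0$ and $T_c>2^p$. A policy may apply $u=0$ until $T_c-1$, when $|x|\le\Delta$. It can then finish with $u=-d$ plus a constant of size at most $\Delta$. Hence $E_p(T_c,0)\le2\Delta$. A stabilizing controller must keep $x\equiv0$, so it applies $u=-d$ and has worst-case effort $\Delta T_c^{1/p}>2\Delta$.

For $p<\infty$ and $\Delta>0$, the law (13) uses the function $E_p$, for which we have no closed form. For the energy, the following variant needs only Gramians. It requires no assumption on $A$, at the price of an additive disturbance term.

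**Corollary 1.** *Let $(A,B)$ be controllable, $\Delta\ge0$ and $K\ge2\sigma/T_c$. In (4), use*
$$k(x,t)=-B^\top P(r)x-\Delta\operatorname{sign}\big(B^\top P(r)x\big),\qquad P(r)^{-1}=W(r)+\frac{e^{-Ar}G(\ell)e^{-A^\top r}}{2\sigma L\ell}.$$
*Then items 1 and 2 of Theorem 1 hold. Moreover, for all $x_0$ and a constant $C$ independent of $K$,*
$$J_2(\phi,x_0)\le\Big(1+\frac CK\Big)\big(x_0^\top W(T_c)^{-1}x_0\big)^{1/2}+\Delta\sqrt{T_c}.$$

*Proof.* By (18), $E_2^0(r,z)^2=z^\top W(r)^{-1}z$. For $p=2$ and $\Delta=0$, the minimum (11) therefore equals $x^\top P(r)x$, and $k_0=-B^\top P(r)x$. Proposition 4 shows that $|B^\top P(r)x|\le c|x|_K$, which gives item 1.

The matrix $X=P^{-1}$ satisfies $dX/dr=BB^\top-AX-XA^\top$. With $y=B^\top Px$, it follows that
$$\frac d{dt}\,x^\top Px=|y|^2+2y^\top(u+d)\le-|y|^2.$$
Together with Proposition 2, this gives item 2.

Write $u=u_0+u_1$, where $u_0$ is the continuous part of the feedback in each stage and $|u_1|\le\Delta$. By (8), $\int_{T_s}^{T_c}|u_0|^2dt\le x(T_s)^\top P(0)x(T_s)$. Hence
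$$\|u_0\|_{L^2(0,T_c)}^2\le x_0^\top P(T_s)x_0\le E_2^0(T_s,x_0)^2.$$
Lemma 2(d) and the triangle inequality finish the proof. ∎

**Example 1 (second-order system).** For the double integrator we may take $L=18$. The level and the terminal law are
$$V=\frac{36x_1^2}{\theta^4}+\frac{24x_1x_2}{\theta^3}+\frac{6x_2^2}{\theta^2},\qquad w=-\frac{12x_1}{\theta^2}-\frac{6x_2}{\theta}-\Delta\operatorname{sign}(2x_1+\theta x_2).$$
The horizon $\theta$ can be computed by iterating (5). The error in $\ln V$ contracts at each step by a factor of at most $\mu$.

### 5.4 Lower bounds on the effort

The rate in Theorem 1 is optimal for every fixed shape.

**Theorem 2.** *Let $(A,B)$ be controllable, $T_c>0$, $\Delta\ge0$ and $p\in(1,\infty]$, and fix a shape $\gamma$. There is $c>0$ such that, for every $K\ge1/T_c$, every controller that meets the deadline and has gain $K$ with shape $\gamma$ satisfies*
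$$\mathcal R_p(\phi)\ge1+\frac cK.$$

*Proof.* Let $d=0$, $\ell=1/K$ and $s=\ell/(2+\sqrt L\,\gamma(1))$. Then $s\le\ell/2\le T_c/2$. We first show that every solution starting at $t=0$ satisfies
$$|x(T_c-s)|_K<1. \tag{16}$$
Otherwise, there is a last time $t\in[T_c-s,T_c)$ with $|x(t)|_K=1$, and $|u|\le\gamma(1)$ afterwards. Since $x(t)=-\int_0^{T_c-t}e^{-A\tau}Bu(t+\tau)\,d\tau$, Lemma 1(b) gives $|x(t)|_K\le s\sqrt L\,\gamma(1)/\ell<1$. This is a contradiction.

Fix $\lambda$ with $f_\lambda(T_c)\ne0$ and $\|f_\lambda\|_{L^q(0,T_c)}=1$. Let
$$\xi=\int_0^{T_c}e^{-A\tau}B\,|f_\lambda(\tau)|^{q-1}\operatorname{sign}\big(f_\lambda(\tau)\big)\,d\tau.$$
Then $\lambda^\top\xi=1$ and $E_p^0(T_c,\xi)\le1$. For $x_0=R\xi$ with $R>0$, Lemma 2(a) gives $E_p(T_c,x_0)\le R+\Delta T_c^{1/p}$. On the other hand, (2) gives
$$J_p(\phi,x_0)\,\|f_\lambda\|_{L^q(0,T_c-s)}\ge R-\big|\lambda^\top e^{-A(T_c-s)}x(T_c-s)\big|.$$
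By (16), the last term is bounded independently of $R$. Letting $R\to\infty$ yields
$$\mathcal R_p(\phi)\ge\Big(1-\int_{T_c-s}^{T_c}|f_\lambda|^q\,d\tau\Big)^{-1/q}\ge1+\frac1q\int_{T_c-s}^{T_c}|f_\lambda|^q\,d\tau.$$
The mean of $|f_\lambda|^q$ over $[T_c-s,T_c]$ extends to a continuous positive function of $s\in[0,T_c/2]$. The last integral is therefore at least $cs$, and $s$ is a fixed multiple of $1/K$. ∎

Finally, no choice of auxiliary controller or parameters gives a finite ratio in the bounded-gain case of [2].

**Proposition 5.** *Let $\phi$ be a time-invariant controller that meets the deadline, or a controller (3) with $T_f<\infty$. Then $\mathcal R_p(\phi)=\infty$ for every $p\in(1,\infty]$.*

*Proof.* Suppose that $\mathcal R_p(\phi)<\infty$, and take $d=0$. Here the constants may depend on $\phi$. By Lemma 2(a), every solution with $|x_0|\ge1$ satisfies $\|u\|_{L^p(0,T_c)}\le c|x_0|$. By variation of constants, it also satisfies $\sup_{t<T_c}|x(t)|\le c|x_0|$.

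In case (3), the gain $\kappa$ is bounded above and away from zero. Hence there is $R>0$ such that every solution of $dz/d\tau=Az+Bv(z)$ with $|z(0)|\ge R$ has an input of $L^p(0,T_f)$ norm at most $c|z(0)|$. In the time-invariant case the same holds with $z=x$, $v=\phi$ and $T_f=T_c$.

For these solutions, Hölder's inequality gives $|z(\delta)-z(0)|\le c\,\delta^{1/q}|z(0)|$ for $0\le\delta\le T_f$. Choose an integer $j$ so large that $\delta=T_f/j$ satisfies $c\,\delta^{1/q}\le1/2$. Then $|z(\delta)|\ge|z(0)|/2$. The system is autonomous, so this estimate can be applied $j$ times when $|z(0)|\ge2^jR$. It gives $|z(T_f)|\ge R$, which contradicts $z(T_f)=0$. ∎

## 6 Conclusion

For perturbed chains of integrators, and for the wider class of linear systems in Theorem 1, bounded gains and uniform Lyapunov stability are compatible with nearly minimax effort. For the shape in Theorem 1, the least effort ratio at gain $K$ is $1+\Theta(1/K)$. The ratio is infinite for autonomous controllers and for the bounded-gain redesign of [2].

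The constants in Theorems 1 and 2 are conservative, and we determined the exact ratio only for the unperturbed first-order integrator. Unlike [2], we give a bound on the settling time rather than a formula for it. We have not addressed the numerical computation of $E_p$ for finite $p$ under disturbances, or the effect of measurement noise.

## Appendix: Auxiliary lemmas

**Lemma 1.** *There are constants $L,L_1\ge1$, depending only on $A$, $B$ and $T_c$, such that for all $\theta\in(0,T_c]$ and $\lambda\in\mathbb R^n$,*
$$\theta^2\max_{[0,\theta]}|f_\lambda|^2\le L\,\lambda^\top G(\theta)\lambda. \tag{17}$$
*Moreover, for $0\le s\le\theta$:*

*(a) $G(\theta)\le\theta W(\theta)\le LG(\theta)$. Consequently, $-L\le\partial\ln M/\partial\ln\theta\le-1$ for $x\ne0$.*

*(b) $M(\theta,e^{-As}Bv)\le L|v|^2/\theta^2$ for all $v\in\mathbb R^m$.*

*(c) $e^{As}G(\theta)e^{A^\top s}\le L_1G(\theta)$. Equivalently, $M(\theta,e^{As}x)\le L_1M(\theta,x)$ for all $x$.*

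*For the chain of integrators one may take $L=n^2(n+1)^2/2$.*

*Proof.* Let $g(\tau)=f_\lambda(\theta\tau)$, so that $\lambda^\top G(\theta)\lambda=\theta^2\int_0^1(1-\tau)|g|^2d\tau$. By the Cayley–Hamilton theorem, $\chi_\theta(d/d\tau)g=0$, where $\chi_\theta$ is the characteristic polynomial of $-\theta A$.

Consider all $\mathbb R^m$-valued solutions of these equations, with $\theta\in[0,T_c]$ and initial data $(g(0),\dots,g^{(n-1)}(0))$ of unit norm. On this compact set of parameters, $\max_{[-1,1]}|g|^2$ is bounded, and $\int_0^1(1-\tau)|g|^2d\tau$ is continuous and positive. By homogeneity, this proves (17). It also proves the same inequality with the maximum taken over $[-\theta,\theta]$ and a constant $L_1$.

The first inequality in (a) follows from $\theta-s\le\theta$, and the second from (17). The derivative bound follows from $\partial_\theta M=-x^\top G^{-1}WG^{-1}x$. Item (b) follows from (17) and the formula
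$$M(\theta,x)=\max_{\lambda\ne0}\frac{(\lambda^\top x)^2}{\lambda^\top G(\theta)\lambda}.$$
For (c), note that
$$\lambda^\top e^{As}G(\theta)e^{A^\top s}\lambda=\int_0^\theta(\theta-\tau)|f_\lambda(\tau-s)|^2d\tau\le\theta^2\max_{[-\theta,\theta]}|f_\lambda|^2.$$

For the chain, $g$ is a polynomial of degree less than $n$. The orthonormal polynomials for the weight $1-\tau$ on $[0,1]$ are $\sqrt{2j}\,P_{j-1}^{(1,0)}(2\tau-1)$, $j\ge1$. These Jacobi polynomials satisfy $|P_{j-1}^{(1,0)}|\le j$ on $[-1,1]$; see [20]. The Cauchy–Schwarz inequality gives (17) with $L=\sum_{j=1}^n2j^3$. ∎

When $\Delta=0$, the states that can be steered to zero in time $T$ with $\|u\|_{L^p}\le1$ form a compact convex set. By (2), its support function is $\|f_\lambda\|_{L^q(0,T)}$. This gives the classical formula
$$E_p^0(T,x)=\max_{\lambda\ne0}\frac{\lambda^\top x}{\|f_\lambda\|_{L^q(0,T)}}. \tag{18}$$
In particular, $E_p^0(T,\cdot)$ is a norm, and it is nonincreasing in $T$.

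**Lemma 2.** *Let $0<T\le T_c$.*

*(a) The function $E_p(T,\cdot)$ is convex, and $|E_p(T,x)-E_p(T,x')|\le E_p^0(T,x-x')$. Moreover,*
$$E_p(T,x)\le E_p^0(T,x)+\Delta T^{1/p}\le T^{1/p}\big(\Delta+\sqrt{LM(T,x)}\big).$$

*(b) We have $|x|\le cT^{1/q}E_p(T,x)$, $\Delta\le cE_p(T_c,x)$ and $E_\infty=E_\infty^0+\Delta$, with $c$ independent of $T$ and $x$. If $A$ is singular, then $E_p(T,x)\ge\Delta T^{1/p}$.*

*(c) Let $(u,d)$ belong to a policy for $(T,x)$ of cost at most $b$, with trajectory $x(\cdot)$. For $0<s<T$, the vector*
$$\big(\|u\|_{L^p(0,s)},\ E_p(T-s,x(s))\big)\in\mathbb R^2$$
*has $p$-norm at most $b$.*

*(d) For each $T_0>0$ there is $c>0$ such that, for all $x$ and $T_0\le T-s\le T\le T_c$,*
$$E_p(T-s,x)\le(1+cs)E_p(T,x),\qquad E_p(T,x)\le E_p(T-s,x)+\Delta s^{1/p},$$
*where the last term is omitted if $p=\infty$. In particular, $E_p$ is continuous on $(0,T_c]\times\mathbb R^n$.*

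*Proof.* (a) Take policies for two initial states. Form a fixed convex combination of their responses to each common disturbance. The result is a policy for the same combination of the states, which proves convexity.

Adding a fixed open-loop control to all inputs of a policy proves the Lipschitz bound. The policy $u=-d$ gives $E_p(T,0)\le\Delta T^{1/p}$, and hence the first upper bound. For the second, let $\lambda=G(T)^{-1}x$. The input $u(s)=-(T-s)f_\lambda(s)$ steers $x$ to zero when $d=0$, and $|u|\le\sqrt{LM(T,x)}$ by (17).

(b) A response to $d=0$ satisfies $x=-\int_0^Te^{-As}Bu\,ds$, which gives the first bound. Applying (2) to a response to $d=\Delta\operatorname{sign}(f_\lambda)$, and likewise for $-\lambda$, gives
$$E_p(T,x)\,\|f_\lambda\|_{L^q(0,T)}\ge|\lambda^\top x|+\Delta\|f_\lambda\|_{L^1(0,T)}.$$
Any fixed $\lambda\ne0$ yields the second bound. For $p=\infty$, this inequality, (18) and item (a) yield the stated equality. If $A$ is singular, choose $\lambda\ne0$ with $A^\top\lambda=0$. Then $f_\lambda$ is constant, and it is nonzero by controllability. This gives the last claim.

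(c) Take the pairs of the policy that agree with $(u,d)$ on $[0,s]$. Their restrictions to $[s,T]$, shifted in time, form a policy for $(T-s,x(s))$. Splitting the $L^p$ norm at $s$ proves the claim.

(d) Let $s>0$, and take a policy for $(T,x)$ with finite cost $b$. Let $u$ be a response to $d=0$. Put $a_1=\|u\|_{L^p(0,s)}$ and $a_2=E_p(T-s,x(s))$. Variation of constants gives $|x(s)-x|\le c(s|x|+s^{1/q}a_1)$. Also, $E_p^0(T-s,\cdot)\le E_p^0(T_0,\cdot)\le c|\cdot|$ and $|x|\le cb$. By (a), (c) and Hölder's inequality in $\mathbb R^2$,
$$E_p(T-s,x)\le a_2+cs^{1/q}a_1+csb\le\big[(1+c^qs)^{1/q}+cs\big]\,b.$$
Taking the infimum over policies proves the first inequality.

For the second, extend a policy for $(T-s,x)$ by $u=-d$ on $[T-s,T]$. If $p<\infty$, this adds at most $\Delta s^{1/p}$ to its cost. If $p=\infty$, it adds nothing, because the cost is already at least $\Delta$ by (b). Continuity follows from the two inequalities and (a). ∎
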